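# Tight Communication Bounds for Almost Quantum Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much communication two parties need when they share correlations that a sum-of-squares relaxation cannot tell apart from quantum ones. We consider the *almost quantum* correlations and the higher levels of the Navascués–Pironio–Acín (NPA) hierarchy. It was known that almost quantum correlations do not make one-way communication trivial. Their power for general functions, and in the two-way model, was open.

We prove that at every fixed level, the bounded-error complexity of every Boolean function equals, up to a constant factor, the logarithm of its approximate factorization norm. A single message always suffices. Thus the log-approximate-rank conjecture, which is false for classical and for quantum protocols, holds at every finite level. In particular, almost quantum correlations are exponentially stronger than entanglement for a total function. We also show that at level $t$, random access to $n$ bits costs $2t\log(n/t)\pm O(t)$ bits. The pseudo-moments behind these protocols adapt a two-part design that Ma and Wigderson introduced for Sparse PCA.

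## 1 Introduction

We first recall why communication is used to compare theories of nonlocality. We then introduce the two subjects of the paper: the NPA hierarchy, and communication assisted by the correlations it allows.

### 1.1 Nonlocality vs. communication

A *box* is a device with two ends. Each of two distant parties enters an input at one end and receives an output. The outputs may be correlated, but the device cannot carry a signal. Quantum mechanics allows only some of these boxes [PR94], and a long line of work asks what would go wrong if others existed.

Communication complexity gives a quantitative answer. Alice holds $x$, Bob holds $y$, and Bob must compute $f(x,y)$. With arbitrary boxes one bit suffices for every $f$ [vD13], even if the boxes are somewhat noisy [BBL+06]. With entanglement, the inner product still needs linear communication [CDNT98].

A general lower bound for entangled parties is the logarithm of the approximate factorization norm $\gamma_2$, due to Linial and Shraibman [LS09]. It is closely related to the logarithm of the approximate rank. Lee and Shraibman [LeS09] conjectured that the latter determines both randomized and quantum communication up to a polynomial. The randomized version of this *log-approximate-rank conjecture* was refuted in [CMS19], and the quantum version in [ABT19, SW19].

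### 1.2 The NPA hierarchy

The NPA hierarchy [NPA08, DLTW08] is the noncommutative sum-of-squares relaxation of the set of quantum boxes. It replaces a state and measurements by their low-degree moments, and asks that these be consistent and positive semidefinite (PSD).

We write $\mathsf{AQ}_t$ for the level that allows words of length $t$ for each party. The set $\mathsf{AQ}_1$, also called level $1+AB$, is the *almost quantum* set of Navascués, Guryanova, Hoban and Acín [NGHA15]. It strictly contains the quantum set, is closed under classical wiring, and satisfies most of the principles proposed to single out quantum theory.

### 1.3 Communication with almost quantum boxes

The paper [NGHA15] proves a linear lower bound for the inner product in the one-way model. Botteron [Bot25, §4.3.1] points out that the two-way model was unexplored.

Recent work shows that these boxes can do much more than quantum ones. Das Bhowmik and Banik [DB26] proved that they violate the principle of information causality [PPK+09] without bound. Chaturvedi and Pawłowski [CP26] obtained violations at every finite level, with a one-bit message and an information gain logarithmic in the number of settings. Gazi et al. [GCK+26] showed that almost quantum boxes reduce the one-way *zero-error* cost of equality from $n$ bits to 13.

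These results concern information gain and zero-error communication. They leave the basic question: **what is the bounded-error communication complexity of a function when the parties share almost quantum boxes?** To our knowledge, it was not even known whether it is polynomially related to the complexity with entanglement.

### 1.4 Our contribution

We answer the question up to a constant factor, for all total and partial Boolean functions and every fixed level (Theorem 3.1). The complexity is the logarithm of the approximate $\gamma_2$ norm. The lower bound is a short extension of the Linial–Shraibman bound to boxes. The main result is the matching protocol, which uses one message. For the index function we also find the exact leading term at every level, including levels that grow with the input length (Theorem 3.3).

The protocol needs a box, and so we must design pseudo-moments. We take our plan from the degree-4 lower bound of Ma and Wigderson for Sparse PCA [MW15]. They add two PSD moments, each of which takes care of one family of constraints and hardly affects the other. They then correct the sum so that the constraints hold exactly.

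Our two families are the prescribed correlations and the constraint $E^2=E$ on Alice's measurements, which plays the role of their $x_i^3=x_i$. Two further ingredients make the plan work in all degrees. Polynomial interpolation shows that the second moment absorbs the negativity left by the first. The final correction is then an algebraic identity, with no error to estimate.

Some other ingredients have precedents. Signed representations of boxes appear in [DKLR11, AS13]. Trading a rare acceptance event for communication is familiar from detector efficiency [LLR12]. Our correction is a truncated form of the free product of completely positive maps [Boc91].

**Organization:** Section 2 defines the model and Section 3 states the results. We design the pseudo-moments in Section 4 and deduce the theorems in Section 5. Section 6 analyzes the two parts of the moments, and Section 7 verifies the condition they require. Section 8 collects standard tools, and Section 9 lists open questions.

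## 2 Formal description of the model and problem

**Notation:** Logarithms are base 2. All input and output sets are finite, and $t\ge1$ is an integer. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Polynomials on $\{\pm1\}^Y$ are written in multilinear form. For $d\geq 1$ we use the grid
$$T_d=\left\{\tfrac12+\tfrac{j}{2d}: j=0,\dots,d\right\}\subset[\tfrac12,1].$$

### 2.1 Boxes and pseudo-moments

A box is a family of distributions $R(a,b|x,y)$ whose marginals $R(a|x)$ and $R(b|y)$ do not depend on the other party's input.

Consider the real $*$-algebra generated by self-adjoint symbols $E_{a|x}$ and $F_{b|y}$. For each $x$, the $E_{a|x}$ are mutually orthogonal idempotents with sum 1. The same holds for the $F_{b|y}$ for each $y$, and every $E$ commutes with every $F$. Let $W_t$ be the span of the products $uw$, where $u$ is a product of at most $t$ symbols $E$ and $w$ is a product of at most $t$ symbols $F$.

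**Definition 2.1 (pseudo-moment).** A level-$t$ pseudo-moment is a linear map $L:W_{2t}\to\mathbb R$ such that $L(1)=1$, $L(G^*)=L(G)$, and
$$L(G^*G)\ge0\qquad\text{for all }G\in W_t.$$
The set $\mathsf{AQ}_t$ consists of the boxes $R(a,b|x,y)=L(E_{a|x}F_{b|y})$.

By [NGHA15, Lemma 3], $\mathsf{AQ}_1$ is the almost quantum set. If NPA levels are counted by total word length, then $\mathsf{AQ}_t$ contains level $2t$ and is contained in level $t$.

### 2.2 Protocols

In a *level-$t$ protocol* the parties share randomness and finitely many independent boxes from $\mathsf{AQ}_t$. They exchange classical bits along a protocol tree. At any time a party may use its end of a box, choosing both the box and the input from everything it has seen. Each end is used at most once. The first user of a box receives a sample from the marginal, and the second a sample from the conditional distribution. Finally Bob outputs a sign.

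Let $f$ be a $\pm1$-valued function on a subset of $X\times Y$. Then $C_{t,\varepsilon}(f)$ is the least worst-case number of bits in a level-$t$ protocol that errs with probability at most $\varepsilon$ on every input in the domain of $f$. We write $C^{\to}_{t,\varepsilon}(f)$ when only Alice speaks.

### 2.3 The factorization norm

For a real matrix $M$, the norm $\gamma_2(M)$ is the minimum of $\max_x\|u_x\|\cdot\max_y\|w_y\|$ over all factorizations $M_{xy}=\langle u_x,w_y\rangle$.

Let $\gamma^{\varepsilon}(f)$ be the least $\gamma\ge1$ for which some $M\in[-1,1]^{X\times Y}$ satisfies
$$\gamma_2(M)\le\gamma,\qquad f(x,y)M_{xy}\ge1-2\varepsilon\quad\text{on the domain of } f.$$
We omit $\varepsilon$ from the notation when it equals $1/3$.

## 3 Main Results

All our upper bounds use the same protocol. It needs a box in which Alice's output is 1 ("accept") or 0, and Bob's output is a sign.

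> **Protocol 1.** The parties share $2^m$ copies of the box.
>
> 1. Alice enters $x$ into every copy. She sends the index of the first copy that accepts, or a fixed index if none does.
> 2. Bob enters $y$ into that copy and outputs the sign he receives.

### 3.1 Bounds for all functions

**Theorem 3.1.** For every $f$, every $t\ge1$, every $0\le\varepsilon<1/2$ and every $0<\delta\le1$,
$$C_{t,\varepsilon}(f)\ \ge\ 2\log\gamma^\varepsilon(f),$$
$$C^{\to}_{t,\varepsilon+\delta}(f)\ \le\ 4t\log\gamma^\varepsilon(f)+47t+2\log(1/\delta)+12 .$$

Neither bound involves the sizes of $X$ and $Y$. The lower bound allows any number of rounds, while the upper bound uses one.

Recall that the approximate rank of a total function is the least rank of a matrix that is entrywise within $1/3$ of its $0/1$ matrix.

**Corollary 3.2.**

1. For every $f$, we have $2\log\gamma(f)\le C_t(f)\le C_t^\to(f)\le O(t\log(2\gamma(f)))$.
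2. If $f$ has approximate rank $r\ge1$, then $C^\to_t(f)=O(t\log (2r))$.
3. There is a total function on $n$-bit inputs with $C^\to_t(f)=O(t\log n)$ for all $t$, whose two-way quantum communication complexity with unlimited entanglement is $\Omega(n^{1/6})$.
4. If $f$ has a bounded-error two-way protocol with $q\ge1$ qubits and unlimited entanglement, then $C^\to_t(f)=O(tq)$.

This is also a sum-of-squares lower bound. A communication lower bound that uses only the constraints of a fixed NPA level can improve on the factorization norm by at most a constant factor, whatever the function.

### 3.2 Sharp bounds for random access

In the index function Alice holds $x\in\{\pm1\}^n$, Bob holds $y\in\{1,\dots,n\}$, and $\mathrm{Ind}_n(x,y)=x_y$. With entanglement, a one-way protocol needs $(1-H(\varepsilon))n$ bits, where $H$ is the binary entropy [PPK+09]; see also [Nay99].

**Theorem 3.3.** For $1\le t\le n/2$ and $0<\varepsilon<1/2$,
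$$2t\log\frac{(1-2\varepsilon)^2n}{2t}\ \le\ C^\to_{t,\varepsilon}(\mathrm{Ind}_n)\ \le\ 2t\log\frac nt+19t+2\log\frac1\varepsilon+12 .$$

Take $\varepsilon=1/3$. For almost quantum boxes the cost is $2\log n\pm O(1)$. In general it is $2t\log(n/t)\pm O(t)$. Hence a level linear in $n$ is necessary and sufficient for the hierarchy to prove a linear lower bound.

Information causality asks that, for uniform $x$, the mutual information between $x_y$ and Bob's output on input $y$, summed over $y$, be at most the message length $m$. By Theorem 3.3 and Fano's inequality, this sum can be $\Omega(t\,2^{m/2t})$ whenever $m\ge40t$. So violations of the principle, whose existence is due to [DB26, CP26], can be exponential in the message length while Bob reliably recovers whichever bit he chooses.

Both leading coefficients in Theorem 3.1 are optimal. For $4t$, use Theorem 3.3 and $\gamma_2(\mathrm{Ind}_n)\le\sqrt n$. For 2, use the inner product modulo 2. It costs at most $n$ bits, and it has $\gamma^\varepsilon\ge(1-2\varepsilon)2^{n/2}$ because its sign matrix has spectral norm $2^{n/2}$.

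## 4 Design of Pseudo-moments

We want a box in which Alice accepts with noticeable probability, and Bob's sign has mean close to $M_{xy}$ when she does. We let Bob's answers be the coordinates of a random $v\in\{\pm1\}^Y$. Alice accepts with a "probability" $A_x$ that depends on $v$ and is allowed to be negative. We must hide this negativity from every square in Definition 2.1.

We use two moments, $Q$ and $P$. Each is a true expectation and hence PSD. The moment $Q$ gives the desired correlations, and it hides the negativity from squares in Bob's variables. Squares that involve Alice's variables can still detect it. Under $P$, Alice's variables are far larger and lie well inside $[0,1]$. A tiny multiple of $P$ is negligible for the correlations, but it dominates wherever $Q$ fails. Section 4.1 adds the two moments, and Section 4.2 makes the measurements exactly projective.

We need only the following property of $M$, which Section 7 verifies in our two applications.

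**Condition 4.1 (Domination).** There are distributions $\mu$ and $\nu_x$ ($x\in X$) on $\{\pm1\}^Y$, and a number $\Lambda\ge1$, such that $\mathbb E_{\nu_x}v_y=M_{xy}$ for all $x,y$, and
$$|\mathbb E_{\nu_x}q|\le\Lambda\,\mathbb E_\mu|q|\qquad\text{for all $x$ and all polynomials $q$ of degree at most }2t .$$

The condition says that $q\mapsto\mathbb E_{\nu_x}q$ is a well-defined functional of norm at most $\Lambda$ on a subspace of $L^1(\mu)$. By the Hahn–Banach theorem there are functions $g_x$ with
$$|g_x|\le\Lambda,\qquad \mathbb E_\mu[g_xq]=\mathbb E_{\nu_x}q\quad\text{whenever }\deg q\le2t. \tag{4.1}$$

### 4.1 Approximate Pseudo-moments

Fix $0<\delta\le1$ and set
$$D=44^{2t},\qquad p=\frac{\delta}{100D\Lambda^2}.$$
Introduce two real variables $\rho,\sigma$, and define
$$A_x(\rho,\sigma,v)=\frac\rho2+\frac{\sigma\,g_x(v)}{8\Lambda}.$$
The two moments are expectations of functions of $(\rho,\sigma,v)$. In both of them $v\sim\mu$.

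- Under $Q$, the pair $(\rho,\sigma)$ is fixed at $(\rho_0,\sigma_0)=(2p\delta,\,8\Lambda p)$. Thus $A_x=p(\delta+g_x)$.
- Under $P$, the pair $(\rho,\sigma)$ is uniform on $T_t\times T_t$ and independent of $v$.

Let $\mathcal F$ be the linear space of functions
$$G=\sum_{j,k=0}^t\rho^j\sigma^k\,G_{jk}(v),$$
where $G_{00}$ has degree at most $t$ and the other $G_{jk}$ are arbitrary. Each $A_x$ is a linear form in $(\rho,\sigma)$. Therefore
$$A_{x_1}\cdots A_{x_j}\,q(v)\in\mathcal F\qquad\text{for } 0\le j\le t\text{ and }\deg q\le t. \tag{4.2}$$

The next two lemmas, proved in Section 6, describe what each moment contributes. They hold for all $x,y$ and all $G\in\mathcal F$.

**Lemma 4.2.** We have $P(A_x)\ge0$, $\ |P(A_x(v_y-M_{xy}))|\le2$, and
$$P\big((A_x-A_x^2)G^2\big)\ge\tfrac1{10}P(G^2).$$

**Lemma 4.3.** We have $Q(A_x)=p(1+\delta)$, $\ |Q(A_x(v_y-M_{xy}))|\le2p\delta$, and
$$Q\big((A_x-A_x^2)G^2\big)\ge-\tfrac{p\delta}{10}P(G^2).$$

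We combine the two moments into the expectation
$$\widetilde L=(1-p\delta)\,Q+p\delta\,P .$$

**Lemma 4.4.** For all $x,y$ and all $G\in\mathcal F$,
$$\widetilde L(A_x)\ge p,\qquad \big|\widetilde L(A_x(v_y-M_{xy}))\big|\le4p\delta,\qquad \widetilde L\big((A_x-A_x^2)G^2\big)\ge0 .$$

*Proof.* Add the bounds of Lemmas 4.2 and 4.3 with weights $p\delta$ and $1-p\delta$. For the first claim, use $(1-p\delta)(1+\delta)\ge1$, which holds because $p\le1/2$ and $\delta\le1$. ∎

### 4.2 Exact Pseudo-moments

Under $\widetilde L$, the defect $A_x-A_x^2$ is nonnegative against squares, but it is not zero. We now remove it.

Write $E_x=E_{1|x}$ and $B_y=F_{+1|y}-F_{-1|y}$. The algebra of Section 2.1 is the tensor product of Alice's algebra and Bob's. Alice's algebra has a basis of *reduced words* $u=E_{x_1}\cdots E_{x_j}$, in which neighboring letters differ. For such a word put $A_u=A_{x_1}\cdots A_{x_j}$, with $A_u=1$ for the empty word. The substitution $B_y\mapsto v_y$ defines a homomorphism $w\mapsto w(v)$ on Bob's algebra. Define
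$$L(uw)=\widetilde L\big(A_u\,w(v)\big)\qquad\text{for reduced }u,$$
and extend linearly. Since $L$ is defined on the algebra itself, it respects all the relations.

**Theorem 4.5.** Under Condition 4.1, $L$ is a level-$t$ pseudo-moment. In the resulting box, Alice accepts with probability at least $p$ on every input. Conditioned on acceptance, the mean of Bob's sign is within $4\delta$ of $M_{xy}$.

*Proof.* Clearly $L(1)=1$ and $L(G^*)=L(G)$. Any $G\in W_t$ can be written as $\sum_u u\,w_u$, where $u$ ranges over reduced words of length at most $t$ and $q_u=w_u(v)$ has degree at most $t$. To compute $L(G^*G)$ we reduce each product $u^*u'$.

- If $u$ and $u'$ start with different letters, or one of them is empty, then $u^*u'$ is already reduced. It contributes $A_uA_{u'}$.
- If $u=E_xs$ and $u'=E_xs'$, then $u^*u'$ equals the reduced word $s^*E_xs'$. It contributes
$$A_xA_sA_{s'}=A_uA_{u'}+(A_x-A_x^2)A_sA_{s'} .$$

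Let $G_x=\sum_{u=E_xs}A_sq_u$, where the sum is over the words $u$ that start with $E_x$. Summing over all pairs $u,u'$ gives
$$L(G^*G)=\widetilde L\Big(\big(\textstyle\sum_uA_uq_u\big)^2\Big)+\displaystyle\sum_x\widetilde L\big((A_x-A_x^2)\,G_x^2\big).$$
The first term is the expectation of a square. Each $G_x$ lies in $\mathcal F$ by (4.2), so the other terms are nonnegative by Lemma 4.4.

The acceptance probability is $L(E_x)=\widetilde L(A_x)$. The conditional mean of Bob's sign is $\widetilde L(A_xv_y)/\widetilde L(A_x)$. The remaining claims now follow from the first two bounds of Lemma 4.4. ∎

## 5 Proof of Theorem 3.1 and Theorem 3.3

We begin with the cost of Protocol 1.

**Proposition 5.1.** Suppose $M$ satisfies Condition 4.1, and let $0<\delta\le1$. There is a one-way level-$t$ protocol with at most
$$2\log\Lambda+11t+2\log(1/\delta)+12$$
bits whose expected output is within $2\delta$ of $M_{xy}$ for all $x,y$.

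*Proof.* Take the box of Theorem 4.5 with parameter $\delta'=\delta/3$, and run Protocol 1 with $m=\lceil\log(1/(p\delta'))\rceil$. Since $1/(p\delta')=900\cdot44^{2t}\Lambda^2/\delta^2$, the length is as stated.

No copy accepts with probability at most $(1-p)^{2^m}\le e^{-1/\delta'}\le\delta'$. If some copy accepts, then by independence of the copies Bob's sign has its conditional distribution given acceptance. So the expected output differs from $M_{xy}$ by at most $4\delta'+2\delta'=2\delta$. ∎

For both lower bounds we apply Lemma 8.2 to each shared box $R_j$. This gives a unit vector $\psi_j$ and projective measurements $E^j_{a|x},F^j_{b|y}$. We may assume that each party uses every box, by entering dummy inputs at the end.

*Proof of Theorem 3.1.* For the upper bound, let $M$ be a matrix as in the definition of $\gamma=\gamma^\varepsilon(f)$. By Lemma 7.1 it satisfies Condition 4.1 with $2\log\Lambda\le4t\log\gamma+36t$. Proposition 5.1 gives a protocol of the stated length whose output $b$ satisfies $f(x,y)\,\mathbb Eb\ge1-2\varepsilon-2\delta$. Its error is therefore at most $\varepsilon+\delta$.

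For the lower bound, let $M$ be the matrix of expected outputs of an $m$-bit protocol. It suffices to show that $\gamma_2(M)\le2^{m/2}$. By convexity we may fix all randomness other than that of the boxes.

Fix $x$ and a full transcript $\tau$. When the incoming bits are those of $\tau$, Alice's use of the boxes is a decision tree. Call a list $\mathbf a=(a_j)$ of her box outputs *consistent* if it makes her send the bits prescribed by $\tau$. Such a list determines her box inputs $x_j$. Define consistent lists $\mathbf b$ for Bob in the same way, and let $o(y,\tau,\mathbf b)$ be his output.

In an execution, each box contributes a marginal probability and a conditional probability. So a triple $(\tau,\mathbf a,\mathbf b)$ occurs with probability $\prod_jR_j(a_j,b_j|x_j,y_j)$ if both lists are consistent, and never otherwise. Summing over consistent lists, put
$$U_{x,\tau}=\sum_{\mathbf a}\bigotimes_jE^j_{a_j|x_j}\psi_j,\qquad V_{y,\tau}=\sum_{\mathbf b}o(y,\tau,\mathbf b)\bigotimes_jF^j_{b_j|y_j}\psi_j .$$
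Then $M_{xy}=\sum_\tau\langle U_{x,\tau},V_{y,\tau}\rangle$.

Two branches of a decision tree separate at a box that received the same input and gave different outputs. Hence the terms of each sum are orthogonal. In particular, $\|U_{x,\tau}\|^2=\sum_{\mathbf a}\prod_jR_j(a_j|x_j)$.

Let $m_A(\tau)$ and $m_B(\tau)$ count the bits of $\tau$ sent by Alice and by Bob. If Bob's bits are replaced by fair coins, then $\tau$ has probability $2^{-m_B(\tau)}\|U_{x,\tau}\|^2$. Arguing in the same way for Bob, we get
$$\sum_\tau2^{-m_B(\tau)}\|U_{x,\tau}\|^2=1,\qquad\sum_\tau2^{-m_A(\tau)}\|V_{y,\tau}\|^2=1 .$$
The vectors $\bigoplus_\tau2^{-m_B(\tau)/2}U_{x,\tau}$ and $\bigoplus_\tau2^{m_B(\tau)/2}V_{y,\tau}$ factor $M$. The first has norm 1. The second has norm at most $2^{m/2}$, because $m_A(\tau)+m_B(\tau)\le m$. ∎

*Proof of Corollary 3.2.* The majority of constantly many runs reduces any constant error below $1/2$ to $1/3$, and the protocol stays one-way. With Theorem 3.1, this proves part 1.

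For part 2, let $M_0$ be the rank-$r$ approximation and $J$ the all-ones matrix. The matrix $M=\frac35(2M_0-J)$ has entries in $[-1,1]$, has rank at most $r+1$, and satisfies $f(x,y)M_{xy}\ge1/5$. By Fact 8.3(c), $\gamma^{2/5}(f)\le\sqrt{r+1}$. Apply Theorem 3.1 with $\delta=1/20$ and reduce the error.

For part 3, take the sink function of [CMS19]. Its approximate rank is polynomial in $n$. Its quantum communication complexity, with prior entanglement, is $\Omega(n^{1/6})$ by [SW19, Theorem 1.2] and [ABT19].

For part 4, the acceptance probabilities of a $q$-qubit protocol with entanglement form a matrix of $\gamma_2$ norm $2^{O(q)}$ [LS09]. Hence $\gamma(f)\le2^{O(q)}$, and part 1 applies. ∎

*Proof of Theorem 3.3.* The upper bound follows from Lemma 7.2 and Proposition 5.1 with $\delta=\varepsilon$.

For the lower bound, fix the randomness outside the boxes so that the error on uniform $(x,y)$ is at most $\varepsilon$. There are at most $2^m$ messages $\tau$. Let $\psi=\bigotimes_j\psi_j$.

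Each branch of Alice's decision tree on input $x$ gives a projector $\bigotimes_jE^j_{a_j|x_j}$. By induction on the tree, these projectors are orthogonal and sum to the identity. Grouping them by message gives a projective measurement $(\Pi_{\tau|x})_\tau$. In the same way, Bob's tree on $(\tau,y)$, with each branch signed by his output, gives a symmetric operator $S_{\tau,y}$ of norm 1. The expected output is $\sum_\tau\langle\psi,\Pi_{\tau|x}S_{\tau,y}\psi\rangle$. Put
$$\ell_{\tau,x}=\frac1{\sqrt n}\sum_yx_yS_{\tau,y}.$$
We drop the subscripts of $\Pi$ and $\ell$. The success probability gives
$$\mathbb E_x\sum_\tau\langle\psi,\Pi\ell\psi\rangle\ge(1-2\varepsilon)\sqrt n .$$

For $k\le t$, every term in the expansion of $\Pi\ell^k$ has one projector of Alice and $k$ projectors of Bob in each tensor factor. Lemma 8.2 therefore gives $\Pi\ell^k\psi=\ell^k\Pi\psi$. It follows that
$$\langle\psi,\Pi\ell\psi\rangle=\langle\Pi\psi,\ell\,\Pi\psi\rangle,\qquad \|\ell^t\Pi\psi\|^2=\langle\Pi\ell^t\psi,\ell^t\psi\rangle=\langle\Pi\psi,\ell^{2t}\psi\rangle .$$

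Take the spectral measure of $\ell$ at the vector $\Pi\psi$, sum it over $\tau$, and average over $x$. The result is a probability measure with mean at least $(1-2\varepsilon)\sqrt n$. By Jensen's inequality and then Cauchy–Schwarz,
$$\big((1-2\varepsilon)^2n\big)^t\le\mathbb E_x\sum_\tau\langle\Pi\psi,\ell^{2t}\psi\rangle\le\Big(\sum_\tau\mathbb E_x\langle\psi,\ell^{4t}\psi\rangle\Big)^{1/2}.$$
When we expand $\ell^{4t}$ and average over $x$, only sequences in which every index occurs an even number of times survive. There are at most $(4t-1)!!\,n^{2t}$ of them, and each contributes at most $n^{-2t}$. By the AM–GM inequality, $(4t-1)!!\le(2t)^{2t}$. Thus $((1-2\varepsilon)^2n)^{2t}\le2^m(2t)^{2t}$, as claimed. ∎

## 6 Analysis of the moments $P$ and $Q$

The lemma for $P$ holds pointwise. For $Q$, the point is that $(\rho_0,\sigma_0)$ is very close to the origin, where every $G\in\mathcal F$ is a low-degree polynomial in $v$.

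*Proof of Lemma 4.2.* Under $P$ we have $\rho/2\in[1/4,1/2]$ and $|\sigma g_x/(8\Lambda)|\le1/8$. So $A_x\in[1/8,5/8]$, and $A_x-A_x^2\ge7/64>1/10$. Since $|v_y-M_{xy}|\le2$, all three claims follow. ∎

*Proof of Lemma 4.3.* Under $Q$ we have $A_x=p(\delta+g_x)$. By (4.1), $\mathbb E_\mu g_x=1$ and $\mathbb E_\mu[g_x(v_y-M_{xy})]=0$. This gives the first two claims.

For the third claim, write $G(\rho_0,\sigma_0,v)=q(v)+h(v)$ with $q=G_{00}$. Norms below are in $L^2(\mu)$.

- **The remainder $h$ is small.** We have $0<\rho_0\le\sigma_0\le1$. So for each $v$, Lemma 8.1 gives
$$|h(v)|\le\sigma_0\sum_{j,k}|G_{jk}(v)|\le\sigma_0D\mathop{\mathbb E}_{\rho,\sigma\in T_t}|G(\rho,\sigma,v)| .$$
Squaring and averaging over $v$, we obtain
$$\|h\|^2\le64\Lambda^2p^2D^2\,P(G^2). \tag{6.1}$$

- **The linear term.** Since $\deg q^2\le2t$, equation (4.1) gives $\mathbb E_\mu[g_xq^2]=\mathbb E_{\nu_x}q^2\ge0$. Also $|A_x|\le2p\Lambda$. Hence
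$$\begin{aligned}Q(A_xG^2)&\ge p\delta\|q\|^2-4p\Lambda\|q\|\|h\|-2p\Lambda\|h\|^2\\&\ge\frac{p\delta}2\|q\|^2-\frac{10p\Lambda^2}\delta\|h\|^2 .\end{aligned}$$
The second line uses $4\Lambda\|q\|\|h\|\le\frac\delta2\|q\|^2+\frac{8\Lambda^2}\delta\|h\|^2$ and $\Lambda\le\Lambda^2/\delta$.

- **The quadratic term.** Since $p\le\delta/(16\Lambda^2)$,
$$Q(A_x^2G^2)\le8p^2\Lambda^2\big(\|q\|^2+\|h\|^2\big)\le\frac{p\delta}2\big(\|q\|^2+\|h\|^2\big).$$

When we subtract the last bound from the previous one, the terms in $\|q\|^2$ cancel. By (6.1) and $pD\Lambda^2=\delta/100$,
$$Q\big((A_x-A_x^2)G^2\big)\ge-\frac{11p\Lambda^2}\delta\|h\|^2\ge-\frac{704\,p}{\delta}\Big(\frac{\delta}{100}\Big)^2P(G^2)\ge-\frac{p\delta}{10}P(G^2).\qquad∎$$

## 7 Domination of $M$

It remains to verify Condition 4.1. For a general matrix we combine Grothendieck's inequality with polarization, which avoids any dependence on the dimensions.

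**Lemma 7.1.** Let $M\in[-1,1]^{X\times Y}$ have $\gamma_2(M)\le\gamma$, where $\gamma\ge1$. Then Condition 4.1 holds with $\Lambda=(480\gamma)^{2t}$.

*Proof.* Let $d=2t$, and let $M_x$ denote a row of $M$. Take $\nu_x$ to be the product distribution with mean $M_x$. By Fact 8.3(a) there is a random pair $(\alpha,\beta)\in\{\pm1\}^X\times\{\pm1\}^Y$ such that $M_x=2\gamma\,\mathbb E[\alpha(x)\beta]$ for every $x$. Define $\mu$ by the following experiment.

1. Choose $k$ uniformly from $\{1,\dots,d\}$.
2. Draw independent copies $(\alpha_1,\beta_1),\dots,(\alpha_k,\beta_k)$ and independent uniform signs $s_1,\dots,s_k$. Put $z=\frac1k\sum_is_i\beta_i\in[-1,1]^Y$.
3. Choose $\theta$ uniformly from $T_d$, and draw $v$ from the product distribution with mean $\theta z$.

Let $q=q_0+\dots+q_d$ be a multilinear polynomial, split into homogeneous parts. Then $\mathbb E_{\nu_x}q=q(M_x)$. For $k\ge1$, let $\tilde q_k$ be the symmetric $k$-linear form with $\tilde q_k(z,\dots,z)=q_k(z)$. Independence and the polarization identity give
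$$q_k(M_x)=(2\gamma)^k\,\mathbb E\big[\alpha_1(x)\cdots\alpha_k(x)\,\tilde q_k(\beta_1,\dots,\beta_k)\big],$$
$$\tilde q_k(\beta_1,\dots,\beta_k)=\frac{k^k}{k!}\,\mathbb E_s\big[s_1\cdots s_k\,q_k(z)\big].$$
Therefore $|q_k(M_x)|\le(2e\gamma)^k\,\mathbb E\big[|q_k(z)|\,\big|\,k\big]$.

For fixed $z$, apply Lemma 8.1 to the polynomial $\theta\mapsto q(\theta z)$. Since $q(\theta z)=\mathbb E[q(v)\mid\theta,z]$, we get
$$\sum_{i=0}^d|q_i(z)|\le44^d\,\mathbb E_\theta|q(\theta z)|\le44^d\,\mathbb E\big[|q(v)|\,\big|\,z\big].$$
Combining the two estimates,
$$|q(M_x)|\le(2e\gamma)^d\sum_{k=1}^d\mathbb E\big[|q_0|+|q_k(z)|\,\big|\,k\big]\le d\,(88e\gamma)^d\,\mathbb E_\mu|q| .$$
Finally, $d\le2^d$ and $176e<480$. ∎

For the index function a direct argument gives a better dependence on $t$.

**Lemma 7.2.** For $t\le n/2$, the matrix $M_{xy}=x_y$ satisfies Condition 4.1 with $2\log\Lambda\le2t\log(n/t)+8t$.

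*Proof.* Let $\mu$ be uniform on $\{\pm1\}^n$, and let $\nu_x$ be the point mass at $x$. A polynomial $q$ of degree at most $2t$ has at most $(en/2t)^{2t}$ monomials. By Cauchy–Schwarz, Parseval's identity and Fact 8.3(b),
$$|q(x)|\le\Big(\frac{en}{2t}\Big)^t\|q\|_2\le\Big(\frac{9en}{2t}\Big)^t\|q\|_1 .$$
The claim follows because $9e/2<16$. ∎

## 8 Toolbox

The tools below are standard. We prove the first two in the form in which we used them.

**Lemma 8.1 (Interpolation).** Let $d\ge1$. If $\phi(z)=\sum_{k\le d}\phi_kz^k$, then
$$\sum_k|\phi_k|\le44^d\mathop{\mathbb E}_{z\in T_d}|\phi(z)| .$$
For a polynomial in two variables, of degree at most $d$ in each, the same holds with $44^{2d}$ and $T_d\times T_d$.

*Proof.* Consider the $j$-th Lagrange polynomial of $T_d$. The absolute values of the coefficients of its numerator sum to at most $2^d$. Its denominator has absolute value $j!\,(d-j)!/(2d)^d$. So the absolute values of its coefficients sum to at most $(4d)^d\binom dj/d!\le(8e)^d$. Sum over the $d+1\le2^d$ nodes and use $16e<44$. For two variables, apply this bound in each variable in turn. ∎

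**Lemma 8.2 (Operator model; cf. [NGHA15, Lemma 3]).** Let $R\in\mathsf{AQ}_t$. There are a finite-dimensional Euclidean space, a unit vector $\psi$, and projective measurements $E_{a|x},F_{b|y}$ such that $R(a,b|x,y)=\langle\psi,E_{a|x}F_{b|y}\psi\rangle$. Moreover, $uw\psi=wu\psi$ whenever $u$ is a product of at most $t$ projectors $E$ and $w$ is a product of at most $t$ projectors $F$.

*Proof.* Equip $W_t$ with the form $L(G^*G')$ and divide by its null space. Write $[G]$ for the class of $G$, and let $\psi=[1]$.

Let $H_{a|x}$ be spanned by the classes $[E_{a|x}uw]$, where $u$ has length at most $t-1$ and $w$ has length at most $t$. For fixed $x$ these subspaces are orthogonal. Take the projectors onto them, and add the projector onto the remaining orthogonal complement to one of the outcomes. Since $[uw]=\sum_a[E_{a|x}uw]$, the $a$-th projector sends $[uw]$ to $[E_{a|x}uw]$ for all such $u,w$.

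Define Bob's projectors in the same way. For words $u,w$ of length at most $t$, applying them to $\psi$ in either order now gives $[uw]$. ∎

**Fact 8.3.**

(a) (Grothendieck's inequality; see [Pis12].) If $\gamma_2(M)\le\gamma$, then $M/(2\gamma)$ is a convex combination of rank-one sign matrices.

(b) (Bonami's inequality; see [OD14, Chapter 9].) A polynomial $q$ of degree at most $d$ on the uniform cube satisfies $\|q\|_4\le3^{d/2}\|q\|_2$. By Hölder's inequality it follows that $\|q\|_2\le3^d\|q\|_1$.

(c) ([LMSS07].) Every real matrix satisfies $\gamma_2(M)\le\sqrt{\operatorname{rank}M}\cdot\max_{x,y}|M_{xy}|$.

## 9 Conclusions and future directions

At each finite level of the NPA hierarchy, bounded-error communication is governed by one matrix norm, and interaction saves at most a constant factor. Both statements fail for quantum protocols. Almost quantum correlations therefore keep communication complexity nontrivial while changing it exponentially.

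For two-way protocols our bounds leave a factor of order $t$, which matters when the level grows with the input. For example, we do not know the least level at which the sink function needs $n^{1/6}$ bits. Corollary 3.2 shows that it is $\Omega(n^{1/6}/\log n)$.

Our boxes are tailored to the function and have as many settings as it has inputs. It would be interesting to know whether copies of a single fixed almost quantum box can give an exponential advantage over entanglement.

Finally, the correction in Section 4.2 uses the fact that Alice's measurements need not commute. One can ask the same questions for the commutative sum-of-squares hierarchy over classical strategies, where this correction is not available.
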